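\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\cF}{\mathcal F}
\newcommand{\cT}{\mathcal T}
\newcommand{\cE}{\mathcal E}
\newcommand{\cL}{\mathcal L}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{Reunion probability of $N$ vicious walkers near a soft or partially reflecting wall: KdV scaling functions and the order of the transition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study $N$ non-intersecting Brownian motions which leave an absorbing or reflecting origin and meet there again after unit time. At distance $L$ they face a wall, given by an arbitrary nonnegative killing measure and, if its thickness is finite, by an absorbing or reflecting far end. For perfectly absorbing or reflecting walls, Schehr, Majumdar, Comtet and Forrester found Tracy--Widom scaling near $L=\sqrt{2N}$ and a third-order phase transition. We show that in the critical window the normalized reunion probability is a Fredholm determinant built from the reflection coefficient of the wall, up to an error $O(N^{-2/3})$ which is uniform over all walls. This gives a necessary and sufficient condition for the Tracy--Widom limit. We also obtain the right tail with its prefactor, again uniformly in the wall. For bounded nondecreasing potentials of height of order $N$ and thickness of order $\sqrt N$, we find the left rate function and its singularity: a profile which starts as $x^p$ gives a transition of order $\max(3,p+2)$. A by-product is a Feynman--Kac formula for the Korteweg--de Vries (KdV) equation with smooth, nonnegative, compactly supported initial data.
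\end{abstract}

\section{Introduction}

Brownian particles which are forbidden to meet, studied by de Gennes \cite{deG} and named vicious walkers by Fisher \cite{Fisher}, are a basic model of fluctuating lines and are closely tied to random matrices. Schehr, Majumdar, Comtet and Forrester \cite{SMCF}, continuing Ref.~\cite{FMS}, considered $N$ such walkers on $[0,L]$ which start at the origin and reunite there at time $1$. They divided the probability of this event by its value at $L=\infty$, for absorbing (model A), periodic (model B) and reflecting (model C) boundary conditions. For model A their main result is that this ratio $\tilde F_N(L)$ has three regimes. With $h=L/\sqrt{2N}$,
\begin{equation}\label{source}
\begin{cases}
\tilde F_N(L)\sim \exp[-N^2\phi_-(h)], & h<1,\\
\tilde F_N(L)\sim \cF_1\big(2^{11/6}N^{1/6}(L-\sqrt{2N})\big), & L-\sqrt{2N}=O(N^{-1/6}),\\
1-\tilde F_N(L)\sim \exp[-N\phi_+(h)], & h>1 .
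\end{cases}
\end{equation}
As $h\uparrow1$ one has $\phi_-(h)\sim\frac{16}{3}(1-h)^3$, which is the third-order transition found by Douglas and Kazakov \cite{DK} in Yang--Mills theory on the sphere. The scaling function is $\cF_2$ for model B and $\cF_2/\cF_1$ for model C. We recall that the Tracy--Widom distributions can be written as \cite{TW,FS}
\begin{equation}\label{TW}
\cF_1(s)=\det(1-B_s),\qquad \cF_2(s)=\det(1-B_s^2),\qquad B_s(x,y)={\rm Ai}(s+x+y),
\end{equation}
where $B_s$ acts on $L^2(0,\infty)$.

Much of this picture is now rigorous. Liechty \cite{Liechty} proved the central limits by Riemann--Hilbert methods, and Nguyen and Remenik \cite{NR} gave a proof for model A based on Fredholm determinants. L\'evy and Ma\"{\i}da \cite{LM} gave a proof of the Douglas--Kazakov transition. Liechty and Wang \cite{LW} analysed the local statistics of walkers confined between two walls. Borot, Gorin and Guionnet \cite{BGG} obtained finite-size expansions, away from critical points, for a wide class of discrete Coulomb gases.

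In the walker models just mentioned the boundary at $L$ is ideal, so that the momenta lie on a regular lattice. A wall may instead be penetrable, or absorb only some of the walkers which hit it. We know of no counterpart of (\ref{source}) for such walls, and the purpose of this paper is to provide one. In the central regime and in the right tail we allow any killing measure, with any dependence on $N$. The two scaling functions of models A and C then become members of an infinite-dimensional family of KdV tau functions, in which the wall plays the role of the initial datum. In the left tail we treat monotone walls on the macroscopic scale, and we determine exactly which of them give the law $\frac{16}{3}(1-h)^3$.

Several earlier ideas enter. For ideal walls, determinants of Hermite functions equivalent to ours appear in Refs.~\cite{KIK,NR}, and Baik and Liu \cite{BL} wrote ratios of discrete and continuous Hankel determinants as Fredholm determinants on complex contours. General Fredholm formulas for multiplicative functionals of non-intersecting paths are given in Ref.~\cite{BCR}. The KdV equation is known to govern $\cF_1$ \cite{QR}, a finite-dimensional deformation of $\cF_1$ obtained by moving the endpoints of a few walkers \cite{LNR}, and single-time statistics of the Airy point process \cite{CCR}. For the eigenvalues of a single Gaussian matrix, Krajenbrink and Le Doussal \cite{KL} found that a soft wall can raise the order of the transition. Our variational problem is of Lax--Levermore type \cite{LL}.

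Section 2 defines the models and states the results. Section 3 derives the formulas for finite $N$, and section 4 contains the large $N$ analysis of the three regimes. In section 5 we study the limiting functions. Section 6 treats a circle with a defect, and we conclude in section 7. The details of the Coulomb gas estimate are in Appendix A.

\section{Models and main results}

A \emph{wall} consists of a thickness $D\in[0,\infty]$, a nonnegative locally finite measure $V$ on $[0,D]$ (on $[0,\infty)$ if $D=\infty$) and, when $D$ is finite, an absorbing or reflecting condition at $D$. Each walker is a standard Brownian motion on $[0,L+D]$, killed at rate $V(x-L)$. The origin is absorbing ($\eta=-1$) or reflecting ($\eta=1$). Thus the transition density $p(x,y)$ over unit time is the kernel of $e^{-H/2}$, where $H=-\partial_x^2+2V(x-L)$ is defined by its quadratic form. Let $p_0$ be the same density on the half-line with no wall. By the Karlin--McGregor formula \cite{KM}, the normalized reunion probability is
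\begin{equation}\label{defP}
P_N(L)=\lim_{\epsilon_1,\dots,\epsilon_N\to0}\frac{\det_{1\le a,b\le N}p(\epsilon_a,\epsilon_b)}{\det_{1\le a,b\le N}p_0(\epsilon_a,\epsilon_b)} .
\end{equation}

For $\re\kappa>0$, let $\psi$ be the solution of $\psi''=(\kappa^2+2V)\psi$ which obeys the condition at $D$, or is square integrable at $+\infty$ if $D=\infty$. The \emph{reflection coefficient} $R$ of the wall is defined by
\begin{equation}\label{defR}
\psi(x)=e^{-\kappa x}+R(\kappa)e^{\kappa x},\qquad x\le0 .
\end{equation}
It is analytic and satisfies $|R|\le1$ in $\re\kappa>0$ (see section 3). Table \ref{tab} gives examples.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l|l|c|}
\hline
Wall & Data & $R(\kappa)$\\
\hline\hline
absorbing (model A if $\eta=-1$) & $D=0$, absorbing & $-1$\\
reflecting (model C if $\eta=1$) & $D=0$, $V=0$, reflecting & $1$\\
partially reflecting, $\psi'=-\gamma\psi$ & $D=0$, $V=\frac\gamma2\delta_0$, reflecting & $(\kappa-\gamma)/(\kappa+\gamma)$\\
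point trap & $D=\infty$, $V=\gamma\delta_0$ & $-\gamma/(\kappa+\gamma)$\\
step & $D=\infty$, $V=\gamma^2/2$ & $-\gamma^2/(\kappa+\sqrt{\kappa^2+\gamma^2})^2$\\
\hline
\end{tabular}
\caption{Some walls and their reflection coefficients ($\gamma\ge0$).}\label{tab}
\end{table}

Throughout the paper we set
\begin{equation}\label{scales}
n=2N-\frac{1+\eta}{2},\qquad L_c=\sqrt{n+1/2},\qquad \lambda=(4L_c)^{1/3}\sim2^{5/6}N^{1/6}.
\end{equation}

\medskip
\noindent{\bf Left tail.} Fix $0\le d<\infty$ and a nondecreasing function $U:[0,d]\to[0,\infty)$ which is positive on $(0,d]$. Consider the walls
\begin{equation}\label{macro}
D=d\sqrt{2N},\qquad V(x)=4N\,U\big(x/\sqrt{2N}\big),
\end{equation}
whose far end is absorbing, or partially reflecting with an arbitrary parameter $\gamma_N\ge0$. Let $X(r)$ be the length of the set $\{x\in[0,d]:U(x)\le r^2\}$. This is the depth to which a particle of scaled momentum $r$ enters the wall. For $h>0$ define
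\begin{equation}\label{sigma}
\sigma(\xi)=\frac2\pi\left[h+\int_{(0,|\xi|)}\frac{|\xi|\,dX(r)}{\sqrt{\xi^2-r^2}}\right],\qquad
S[\rho]=4\int\xi^2\rho(\xi)\,d\xi-2\iint\ln|\xi-\xi'|\,\rho(\xi)\rho(\xi')\,d\xi\,d\xi' .
\end{equation}
Call $\rho$ \emph{admissible} if it is an even probability density with finite variance and $\rho\le\sigma$. Without the last constraint, $S$ is minimized by $\rho_0(\xi)=\frac2\pi\sqrt{(1-\xi^2)_+}$. Put
\begin{equation}\label{defphi}
\phi_U(h)=\inf_{\rho\ \rm admissible}S[\rho]-S[\rho_0].
\end{equation}

\begin{theorem}\label{left}
For the walls (\ref{macro}) and $\eta=\pm1$, the following hold.

(a) For each $h>0$, $-N^{-2}\ln P_N(h\sqrt{2N})\to\phi_U(h)$. The limit is zero for $h\ge1$ and positive for $h<1$.

(b) As $u\downarrow0$, with an implied constant independent of $d$ and $U$,
\begin{equation}\label{Psi}
\phi_U(1-u)=(1+O(u))\,\Psi(u),\qquad \Psi(u)=8\int_0^\infty\Big(u-\frac{r^2}4-X(r)\Big)_+^2\,r\,dr .
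\end{equation}

(c) One has $\phi_U(1-u)\sim\frac{16}3u^3$ if and only if $d=0$ or $U(x)/x\to\infty$ as $x\downarrow0$. If $d>0$ and $U(x)\sim gx^p$ as $x\downarrow0$, with $g>0$, then
\begin{equation}\label{orders}
\phi_U(1-u)\sim
\begin{cases}
\frac{16}{3}\,u^3, & 0\le p<1,\\[3pt]
\frac{16}{3}\,\frac{g}{g+4}\,u^3, & p=1,\\[3pt]
\frac{8g}{(p+1)(p+2)}\,u^{p+2}, & p>1 .
\end{cases}
\end{equation}
\end{theorem}

The critical point is therefore the same for all these walls. The order of the transition, by which we mean the exponent in (\ref{orders}), is not. For $d=0$, (\ref{defphi}) is the variational problem of Refs.~\cite{DK,SMCF}, so every partially reflecting wall has the rate function $\phi_-$ of (\ref{source}).

\medskip
\noindent{\bf Central regime.} For any function $R$ which is analytic and bounded by $1$ in $\re z>0$, define
\begin{equation}\label{defT}
A_R(y)=\int_{1+i\mathbb R}R(z)\,e^{z^3/3-yz}\,\frac{dz}{2\pi i},\qquad
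\cT_R(s)=\det\big(1+A_R(s+x+y)\big)_{L^2(0,\infty)} .
\end{equation}
For the constants $R=\pm1$ one has $A_R=\pm{\rm Ai}$. Hence $\cT_{-1}=\cF_1$ and $\cT_{1}=\cF_2/\cF_1$ by (\ref{TW}).

\begin{theorem}\label{central}
For each $s_0\in\mathbb R$ there are $C$ and $N_0$ such that, for $N\ge N_0$, $s\ge s_0$, $\eta=\pm1$ and every wall,
\begin{equation}\label{centraleq}
\Big|P_N\Big(L_c+\frac{s}{2\lambda}\Big)-\cT_{R(\lambda\,\cdot)}(s)\Big|\le C\,N^{-2/3}e^{-s}.
\end{equation}
\end{theorem}

For models A and C, the difference between $L_c$ and $\sqrt{2N}$ accounts for the $N^{-1/3}$ shift found in Ref.~\cite{SMCF}. Since (\ref{centraleq}) is uniform, the wall may vary with $N$ in any way, and we can describe all the limits.

\begin{corollary}\label{classif}
Take any sequence of walls, with reflection coefficients $R_N$. Then $P_N(L_c+s/2\lambda)$ converges for all real $s$ if and only if $R_N(\lambda z)$ converges locally uniformly in $\re z>0$, say to $R(z)$. The limit is $\cT_R(s)$, and it determines $R$. It is $\cF_1(s)$ if and only if $R_N(\lambda)\to-1$, and it is $\cF_2(s)/\cF_1(s)$ if and only if $R_N(\lambda)\to1$.
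\end{corollary}

For each of the last three walls in Table \ref{tab}, the limit is thus $\cF_1$ exactly when $\gamma/N^{1/6}\to\infty$. A partially reflecting wall gives the limit of model C exactly when $\gamma/N^{1/6}\to0$.

Theorem \ref{central} also describes the walkers when there is no wall. Let $x_1(t)<\dots<x_N(t)$ be non-intersecting Brownian excursions ($\eta=-1$) or reflected Brownian bridges ($\eta=1$) on $[0,1]$. Define their rescaled occupation measure by
\[
\int f\,d\cL_N=\lambda^2\sum_{a=1}^N\int_0^1f\big(\lambda(x_a(t)-L_c)\big)\,dt .
\]
The maximal height studied in Ref.~\cite{SMCF} is, after rescaling, the upper end of the support of $\cL_N$.

\begin{corollary}\label{kdv}
The measures $\cL_N$ converge in law, for the vague topology, to a random measure $\cL$ on $\mathbb R$ which does not depend on $\eta$. Let $q_0\ge0$ be smooth and compactly supported. For $t>0$, the rapidly decaying solution of $q_t-6qq_x+q_{xxx}=0$ with $q(\cdot,0)=q_0$ is
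\begin{equation}\label{FK}
q(x,t)=-2\,\partial_x^2\ln\mathbb E\exp\Big(-\frac{\theta^2}{2}\int q_0(x-\theta y)\,\cL(dy)\Big),\qquad \theta=(24t)^{1/3}.
\end{equation}
\end{corollary}

\medskip
\noindent{\bf Right tail.} For $L>\sqrt n$ put
\begin{equation}\label{defI}
v=\sqrt{1-\frac n{L^2}},\qquad I=2L^2v-n\ln\frac{1+v}{1-v},\qquad
T=\frac{(1+v)\sqrt n}{4\sqrt{2\pi}\,L^2v^{3/2}}\;e^{-I}.
\end{equation}

\begin{theorem}\label{right}
If $L>\sqrt n$ and $nv^3\ge1$, then for $\eta=\pm1$ and every wall
\begin{equation}\label{righteq}
P_N(L)-1=T\left[R(2Lv)+O\Big(\frac1{nv^3}\Big)\right],
\end{equation}
with an absolute implied constant.
\end{theorem}

This covers all $L$ from the edge of the central window to infinity. For model A it is the formula derived in Ref.~\cite{SMCF} by the method of Refs.~\cite{GM,CNS}, and $I=N\phi_+(h)$. The error in (\ref{righteq}) is additive, so the formula gives the leading behavior when $nv^3|R(2Lv)|\to\infty$.

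\section{Derivation of the formula for the reunion probability}

\subsection{The propagator of one walker}

We first check the bound on $R$. Write the solution in (\ref{defR}), before normalization, as $\psi=ae^{-\kappa x}+be^{\kappa x}$ for $x\le0$. Integration by parts gives
\[
\kappa\,\overline{(a+b)}\,(a-b)=\int_0^D\big(|\psi'|^2+\kappa^2|\psi|^2\big)dx+2\int|\psi|^2\,V(dx).
\]
Dividing by $\kappa$ and taking real parts, we get $|a|^2-|b|^2\ge0$. Hence $a\ne0$ and $|R|\le1$. The function $R$ is analytic because $-\kappa^2$ lies outside $[0,\infty)$, where $\psi$ can be chosen analytic in $\kappa$.

Set
\begin{equation}\label{Omega}
c_\kappa(x)=e^{\kappa x}+\eta e^{-\kappa x},\qquad \Omega(\kappa)=\frac{R(\kappa)e^{-2\kappa L}}{1-\eta R(\kappa)e^{-2\kappa L}} .
\end{equation}
For $0\le x\le y\le L$ the kernel of $(H+\kappa^2)^{-1}$ is the product of the two solutions which obey the boundary conditions, divided by their Wronskian:
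\[
\frac{c_\kappa(x)\,\big(e^{-\kappa y}+Re^{-2\kappa L}e^{\kappa y}\big)}{2\kappa\,(1-\eta Re^{-2\kappa L})}
=\frac{c_\kappa(x)e^{-\kappa y}}{2\kappa}+\frac{c_\kappa(x)c_\kappa(y)}{2\kappa}\,\Omega(\kappa).
\]
The first term on the right is the resolvent with no wall. For any $c>0$, the spectral theorem gives $e^{-H/2}=\frac1{2\pi i}\int_{c+i\mathbb R}e^{\kappa^2/2}(H+\kappa^2)^{-1}\,2\kappa\,d\kappa$. Therefore
\begin{equation}\label{prop}
p(x,y)=\frac{\eta}{4\pi i}\int_{c+i\mathbb R}e^{\kappa^2/2}\,c_\kappa(x)c_\kappa(y)\,\big(1+2\eta\,\Omega(\kappa)\big)\,d\kappa,\qquad 0\le x,y\le L .
\end{equation}
Here the term without $\Omega$ equals $(2\pi)^{-1/2}(e^{-(x-y)^2/2}+\eta e^{-(x+y)^2/2})=p_0(x,y)$.

\subsection{General expression in terms of Hermite functions}

Let $J=\{n-1,n-3,\dots\}$ be the set of the $N$ smallest integers $j\ge0$ with $(-1)^j=\eta$. Let ${\rm He}_j$ be the monic Hermite polynomials for the weight $e^{-k^2/2}$, and set
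\[
g_j(\kappa)=(2\pi)^{-1/4}(j!)^{-1/2}\,i^{-j}\,{\rm He}_j(i\kappa)\,e^{\kappa^2/4}.
\]
These entire functions are real on the real axis, and $\int_{c+i\mathbb R}g_jg_l\,d\kappa/i=(-1)^j\delta_{jl}$.

\begin{proposition}\label{exact}
The limit (\ref{defP}) exists, and for any $c>0$
\begin{equation}\label{detM}
P_N(L)=\det(1+M),\qquad M_{jl}=2\int_{c+i\mathbb R}g_j(\kappa)g_l(\kappa)\,\Omega(\kappa)\,\frac{d\kappa}{i},\qquad j,l\in J .
\end{equation}
\end{proposition}

\begin{proof}
The right side of (\ref{prop}) is entire in $x$ and $y$, with parity $\eta$ in each. So $\det p(\epsilon_a,\epsilon_b)$, divided by the square of $\det(\epsilon_a^{\,j})_{a\le N,\,j\in J}$, tends to the determinant of the Taylor coefficients of $x^jy^l$ with $j,l\in J$. The same holds for $p_0$. Hence
\[
P_N(L)=\frac{\det_{j,l\in J}\int\kappa^{j+l}e^{\kappa^2/2}(1+2\eta\Omega)\,d\kappa}{\det_{j,l\in J}\int\kappa^{j+l}e^{\kappa^2/2}\,d\kappa}.
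\]
The same row and column operations in both determinants replace $\kappa^je^{\kappa^2/4}$ by $g_j$. The two matrices then become $i\eta(1+M)$ and $i\eta\,1$.
\end{proof}

We shall use Mehler's formula in the form
\begin{equation}\label{mehler}
\sum_{j\ge0}\zeta^j g_j(\kappa)g_j(\kappa')=\frac{1+w}{2\sqrt{2\pi w}}\exp\left[\frac{(\kappa+\kappa')^2}{8w}+\frac{w(\kappa-\kappa')^2}{8}\right],\qquad \zeta=\frac{1-w}{1+w},\quad\re w>0 .
\end{equation}

\subsection{Walls of finite thickness}

If $D<\infty$, the operator $H$ has simple eigenvalues $k_1^2<k_2^2<\cdots$ with $k_j\ge0$. Normalize the eigenfunctions on $[0,L]$ as $\psi_j=\cos k_jx$ if $\eta=1$, and as $\psi_j=k_j^{-1}\sin k_jx$ if $\eta=-1$. Let $w_j=\|\psi_j\|^{-2}$. We can read off the Taylor coefficients in the proof above from $p(x,y)=\sum_jw_je^{-k_j^2/2}\psi_j(x)\psi_j(y)$. The Cauchy--Binet formula then gives $P_N=Z_N/Z_N^0$, where
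\begin{equation}\label{gas}
Z_N=\sum_{j_1<\dots<j_N}\ \prod_{a<b}(k_{j_a}^2-k_{j_b}^2)^2\prod_{a}w_{j_a}e^{-k_{j_a}^2/2}.
\end{equation}
The denominator $Z_N^0$ is the same expression with the measure $\sum_jw_j\delta_{k_j}$ replaced by $\frac2\pi k^{1-\eta}dk$ on $k>0$.

\section{Large $N$ analysis of the reunion probability}

\subsection{Coulomb gas analysis and the left tail}

Here we prove Theorem \ref{left}. In the variable $\xi=k/\sqrt{8N}$, the sum (\ref{gas}) is a discrete Coulomb gas with action $N^2S$, and $\sigma$ is the density of available levels. The convergence in part (a) is proved in Appendix A. If $h\ge1$ then $\rho_0$ is admissible, so $\phi_U(h)=0$. The function $\phi_U$ is nonincreasing, and $\Psi(u)>0$ because $X(0+)=0$. So the rest of (a) follows from (b).

\medskip
\noindent\emph{A family of trial charges.} For densities of total mass zero, let
\[
\cE(f,\tilde f)=-\iint\ln|\xi-\xi'|\,f(\xi)\tilde f(\xi')\,d\xi\,d\xi',\qquad \cE(f)=\cE(f,f).
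\]
This form is nonnegative. The Euler--Lagrange conditions for the semicircle law give \cite{ST}
\begin{equation}\label{quad}
S[\rho]-S[\rho_0]\ge2\,\cE(\rho-\rho_0),\quad\text{with equality if $\rho$ is supported in $[-1,1]$.}
\end{equation}
We solve the local obstacle problem by superposition, as in the classical Abel transform solution of crack and contact problems. For $r>0$ let
\[
f_r(\xi)=\frac{|\xi|\,{\bf 1}_{|\xi|>r}}{\sqrt{\xi^2-r^2}}-1 .
\]
This is the real part of the boundary value of $z/\sqrt{z^2-r^2}-1$, which is analytic in the upper half-plane and $O(z^{-2})$ at infinity. So $f_r$ has mass zero, and its Hilbert transform is given by the imaginary part. Integrating once,
\begin{equation}\label{pot}
\int\ln|\xi-\xi'|\,f_r(\xi')\,d\xi'=\pi\sqrt{(r^2-\xi^2)_+},\qquad \cE(f_r,f_{r'})=\frac{\pi^2}2\min(r,r')^2 .
\end{equation}
The second identity follows from the first, since $f_{r'}=-1$ on $(-r,r)$ when $r\le r'$.

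Let $u=1-h$ be small and let $\vartheta\ge1$. Put $Q(r)=\frac2\pi\big(u-\vartheta r^2/4-X(r)\big)_+$ for $r\ge0$. Its support is an interval $[0,b]$ with $b\le2\sqrt u$. The positive measure $\nu=-dQ$ on $(0,b]$ has mass $2u/\pi$. It is at most $\frac2\pi(\frac\vartheta2 r\,dr+dX)$, with equality on $(0,b)$. Hence $f=\int f_r\,\nu(dr)$ satisfies
\begin{equation}\label{obst}
f(\xi)\le\sigma(\xi)-\frac2\pi\Big(1-\frac{\vartheta\xi^2}2\Big),\quad\text{with equality for }|\xi|<b .
\end{equation}
By (\ref{pot}), the function $\chi(\xi)=\int\ln|\xi-\xi'|f(\xi')\,d\xi'$ is nonnegative and vanishes outside $(-b,b)$, and
\begin{equation}\label{Ef}
2\,\cE(f)=2\pi^2\int_0^bQ(r)^2\,r\,dr=8\int_0^\infty\Big(u-\frac{\vartheta r^2}4-X(r)\Big)_+^2r\,dr .
\end{equation}

\noindent\emph{Lower bound.} Take $\vartheta=1+4u$. For $|\xi|<b$ we have $\sqrt{1-\xi^2}\ge1-\xi^2/2-\xi^4/2\ge1-\vartheta\xi^2/2$. By (\ref{obst}), any admissible $\rho$ then satisfies $\rho-\rho_0\le f$ on $(-b,b)$. Consequently
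\[
\cE(f,\rho-\rho_0)=-\int\chi\,(\rho-\rho_0)\ge-\int\chi f=\cE(f).
\]
Expanding $\cE(\rho-\rho_0-f)\ge0$, we get $\cE(\rho-\rho_0)\ge\cE(f)$. Since $X(r)\le X(\sqrt\vartheta\,r)$, the right side of (\ref{Ef}) is at least $\Psi(u)/\vartheta$. So (\ref{quad}) gives $\phi_U(1-u)\ge\Psi(u)/(1+4u)$.

\medskip
\noindent\emph{Upper bound.} Take $\vartheta=1$. From (\ref{obst}) and $\sqrt{1-\xi^2}\le1-\xi^2/2-\xi^4/8$ we get $\rho_0+f\le\sigma-\xi^4/(4\pi)$ on $[-1,1]$. Also $\rho_0+f\ge0$, because $f\ge-2u/\pi$ everywhere and $f\ge0$ for $|\xi|>b$. It remains to move the mass of $f$ which lies outside $[-1,1]$. Put
\[
\tilde f={\bf 1}_{1/2\le|\xi|\le1}\int_{|\xi'|>1}f(\xi')\,d\xi'\;-\;{\bf 1}_{|\xi|>1}\,f,\qquad m=\int r^2\,\nu(dr)=2\int_0^bQ(r)\,r\,dr .
\]
Then $|\tilde f(\xi)|\le Cm/(1+\xi^2)$ and $m=O(u^2)$. For small $u$ the density $\rho=\rho_0+f+\tilde f$ is therefore admissible and supported in $[-1,1]$. The supports of $\chi$ and $\tilde f$ are disjoint, so $\cE(f,\tilde f)=0$. By the Cauchy--Schwarz inequality and (\ref{Ef}), $\cE(\tilde f)\le Cm^2\le Cb^2\cE(f)$. Now (\ref{quad}) gives
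\[
\phi_U(1-u)\le2\,\cE(f)+2\,\cE(\tilde f)\le(1+Cu)\Psi(u).
\]
All constants are absolute, and (b) is proved.

\medskip
\noindent\emph{Order of the transition.} By scaling,
\[
u^{-3}\Psi(u)=8\int_0^2\Big(1-\frac{r^2}4-\frac{X(r\sqrt u)}{u}\Big)_+^2r\,dr .
\]
If $X(r)=o(r^2)$, this tends to $16/3$. If instead $X(r_j)\ge\varepsilon r_j^2$ along a sequence $r_j\to0$, take $u=r_j^2$. Then $X(r\sqrt u)/u\ge\varepsilon$ for $r\ge1$, and the integral stays below $16/3$ by a fixed amount. As $U$ is monotone, $X(r)=o(r^2)$ holds exactly when $d=0$ or $U(x)/x\to\infty$. This proves the criterion in (c), and the case $p<1$ of (\ref{orders}). As $r\to0$, the quantity $r^2/4+X(r)$ is asymptotic to $(1/4+1/g)r^2$ if $p=1$, and to $(r^2/g)^{1/p}$ if $p>1$. Bounding it between $1\pm\varepsilon$ times these powers and integrating gives the other two cases. \qed

\subsection{Large deviation regime: right tail}

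We prove Theorem \ref{right} by showing that $M$ has trace norm $O(T)$ and then evaluating its trace. Write $\Lambda=nv^3\ge1$ and take $c=2Lv$ in (\ref{detM}). The power series of $I$ in $v$, at fixed $n$, gives $I\ge\frac43\Lambda$, so $T=O(1/\Lambda)$. Since $L^2v\ge\Lambda$, on the line $\re\kappa=c$ we have
\begin{equation}\label{Om}
|\Omega|\le2e^{-4L^2v},\qquad |\Omega-Re^{-2\kappa L}|\le2e^{-4L^2v}e^{-4\Lambda}.
\end{equation}

\noindent\emph{The trace norm.} Put $\kappa'=\bar\kappa$ in (\ref{mehler}) and integrate along the line. This gives
\[
\sum_{j\ge0}\zeta^j\int_{\mathbb R}|g_j(c+it)|^2dt=\frac{e^{c^2/2w}}{1-\zeta}.
\]
Extract the sum of the first $n$ coefficients and substitute $\zeta=z/(1+z)$:
\[
\Sigma:=\sum_{j<n}\int_{\mathbb R}|g_j(c+it)|^2dt=\oint e^{c^2(z+1/2)}\Big(1+\frac1z\Big)^n\frac{dz}{2\pi i}.
\]
Integrate over the circle of radius $z_0=(1-v)/(2v)$, and use $\int_{-\pi}^{\pi}e^{-c^2z_0(1-\cos\alpha)}d\alpha\le C/(c\sqrt{z_0})$. The result is
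\[
\Sigma\le C\,\frac{\sqrt{z_0}}{c}\,e^{2L^2v}\Big(\frac{1+v}{1-v}\Big)^n\le C\,T\,e^{4L^2v},
\]
where we used $1-v\le n/L^2$. The matrix $M$ is an integral of rank one matrices, so $\|M\|_1\le2\Sigma\sup|\Omega|\le CT$. In the same way, (\ref{Om}) shows that replacing $\Omega$ by $Re^{-2\kappa L}$ changes $\tr M$ by $O(T/\Lambda)$. Since $|\det(1+M)-1-\tr M|\le\|M\|_1^2e^{\|M\|_1}$, we obtain
\begin{equation}\label{first}
P_N(L)-1=Y+O(T/\Lambda),\qquad Y=2\sum_{j\in J}\int_{c+i\mathbb R}g_j(\kappa)^2R(\kappa)e^{-2\kappa L}\,\frac{d\kappa}i .
\end{equation}

\noindent\emph{The trace.} Put $\kappa'=\kappa$ in (\ref{mehler}), with $0<w<1$, and shift the line of integration to $\re\kappa=2Lw$. We find
\[
2\sum_{j\ge0}\zeta^j\int g_j^2\,Re^{-2\kappa L}\frac{d\kappa}i=(1+w)\,e^{-2L^2w}\hat R(w),\qquad
\hat R(w)=\int_{\mathbb R}\frac{e^{-t^2/2w}}{\sqrt{2\pi w}}\,R(2Lw+it)\,dt .
\]
The function $\hat R$ is analytic in $\re w>0$, where $|\hat R(w)|\le(|w|/\re w)^{1/2}$. The quantity $Y$ is the coefficient of $\zeta^{n-1}$ in this series divided by $1-\zeta^2$. In Cauchy's formula we pass to the variable $w$ and integrate over the circle $w=1-(1-v)e^{i\alpha}$. This gives
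\begin{equation}\label{Y}
Y=\frac1{2\pi}\int_{-\pi}^{\pi}a(\alpha)\,e^{\varphi(\alpha)}d\alpha,\qquad
a=\frac{1-w^2}{2w}\,\hat R(w),\qquad \varphi=n\ln\frac{1+w}{1-w}-2L^2w .
\end{equation}

Let $\beta=4nv/(1+v)^2$. Using $L^2(1-v)=n/(1+v)$, one checks that $\varphi(0)=-I$, $\varphi'(0)=0$ and $\varphi''(0)=-\beta$, and that $\varphi'''$ and $\varphi''''$ are $O(n)$. Moreover
\[
\frac{\partial\re\varphi}{\partial\cos\alpha}=\frac{2n}{1+v}-\frac{2n(1-v)}{|1+w|^2}\ge\beta,\qquad\text{so}\qquad\re\varphi\le-I-\beta(1-\cos\alpha).
\]
Let $a_0=(1-v^2)/(2v)$, so that $T=a_0e^{-I}/\sqrt{2\pi\beta}$. We have $\re w\ge v/2$ for real $\alpha$, and also for complex $|\alpha|\le v/4$. On both sets $|a|\le Ca_0$. Cauchy's estimate then gives $a'=O(a_0/v)$ and $a''=O(a_0/v^2)$ for $|\alpha|\le v/8$.

Fix a small absolute $\varepsilon>0$. The range $|\alpha|>\varepsilon v$ contributes $O(T/\Lambda)$ to (\ref{Y}), by the Gaussian bound on $\re\varphi$. For $|\alpha|\le\varepsilon v$, Taylor's formula gives
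\[
a\,e^{\varphi+I}=e^{-\beta\alpha^2/2}\Big[a(0)+a'(0)\alpha+\frac{a(0)\varphi'''(0)}6\alpha^3\Big]
+O\Big(a_0e^{-\beta\alpha^2/4}\Big[\frac{\alpha^2}{v^2}+\frac{n\alpha^4}{v}+n^2\alpha^6\Big]\Big).
\]
The odd terms integrate to zero, and each error term contributes $O(T/\Lambda)$. Thus $Y=T[\hat R(v)+O(1/\Lambda)]$. Finally $|R''|\le2/c^2$ on $\re\kappa=c$, so $\hat R(v)=R(c)+O(v/c^2)=R(2Lv)+O(1/\Lambda)$. Together with (\ref{first}) this proves Theorem \ref{right}. \qed

\subsection{Double scaling regime}

We now prove Theorem \ref{central}. Let $L=L_c+s/(2\lambda)$, and set
\[
\delta=\frac{\lambda}{2L_c}=\frac2{\lambda^2},\qquad y_m=(2m+1)\delta,\qquad
G_m(z)=2\sqrt{\pi L_c}\;e^{-\lambda L_cz}\,g_{n-1-2m}(\lambda z)
\]
for $0\le m<N$, with $G_m=0$ for $m\ge N$. Note that $\delta^2$ is of order $N^{-2/3}$. Take $c=\lambda$ in (\ref{detM}) and use $\det(1+AB)=\det(1+BA)$. We get a Fredholm determinant on the line $\Gamma=1+i\mathbb R$, with measure $dz/2\pi i$:
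\begin{equation}\label{fred}
P_N(L)=\det(1+K\omega),\qquad K(z,z')=2\delta\sum_{m\ge0}G_m(z)G_m(z'),\qquad
\omega(z)=\frac{R(\lambda z)e^{-sz}}{1-\eta R(\lambda z)e^{-2\lambda Lz}} .
\end{equation}
The kernel $K$ does not depend on the wall, and this is the reason for the uniformity. The operator in (\ref{defT}) factors through $L^2(\Gamma)$ by means of the Hilbert--Schmidt kernel $e^{z^3/6-yz}$. So in the same way
\begin{equation}\label{fredinf}
\cT_{R(\lambda\,\cdot)}(s)=\det(1+K_\infty\omega_\infty),\qquad K_\infty(z,z')=\frac{e^{(z^3+z'^3)/6}}{z+z'},\qquad\omega_\infty(z)=R(\lambda z)e^{-sz}.
\end{equation}

\begin{lemma}\label{herm}
For large $N$, all $m\ge0$ and all $z=1+it\in\Gamma$,
\[
\big|G_m(z)-e^{z^3/6-y_mz}\big|\le C\delta^2\,e^{-y_m/2-t^2/4}.
\]
\end{lemma}

\begin{proof}
We have $g_j''=(j+\frac12+\frac{\kappa^2}4)g_j$, and $g_j$ has the parity of $j$. Stirling's formula gives $g_j(0)=\pi^{-1/2}j^{-1/4}(1+O(1/j))$ for even $j$, while $g_j'(0)=\sqrt j\,g_{j-1}(0)$ for odd $j$. The Liouville--Green theorem \cite[Ch.~6, \S11]{Olver}, applied first along the imaginary axis and then horizontally, gives the Plancherel--Rotach formula
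\begin{equation}\label{PR}
g_j(\kappa)=\frac{1+O(1/j)}{2\sqrt\pi\,(j+\frac12+\frac{\kappa^2}4)^{1/4}}\exp\int_0^\kappa\sqrt{j+\tfrac12+\tfrac{x^2}4}\;dx,\qquad|\kappa|\le\sqrt j,\quad\re\kappa\ge1 .
\end{equation}
The second exponential solution is smaller by a factor $e^{-c\sqrt j}$, with $c>0$, and is included in the error.

Suppose first that $|t|\le\ln N$ and $y_m\le\ln^2N$. For $j=n-1-2m$ we have $j+\frac12=L_c^2-(2m+1)$. At $\kappa=\lambda z$ the exponent in (\ref{PR}) is therefore
\[
L_c\kappa-\frac{(2m+1)\kappa}{2L_c}+\frac{\kappa^3}{24L_c}+O\Big(\frac{|\kappa|\,(m+1+|\kappa|^2)^2}{L_c^3}\Big)
=\lambda L_cz-y_mz+\frac{z^3}6+O\big(\delta^2|z|(y_m+|z|^2)^2\big).
\]
The prefactor is $(2\sqrt{\pi L_c})^{-1}\big(1+O(\delta^2(y_m+|z|^2))\big)$. Since $|e^{z^3/6-y_mz}|=e^{1/6-t^2/2-y_m}$, the claim follows in this range.

Outside this range, use (\ref{mehler}) with $\kappa'=\bar\kappa$ and $w=\delta$. All its terms are nonnegative, so
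\[
|g_j(\lambda z)|^2\le C\delta^{-1/2}\Big(\frac{1+\delta}{1-\delta}\Big)^je^{\lambda L_c-t^2}\le C\delta^{-1/2}e^{2\lambda L_c-2y_m-t^2}.
\]
Here we used $j\delta^3=O(1)$ and $2j\delta=\lambda L_c-2y_m-\delta$. So both functions in the lemma are $O(Ne^{-y_m-t^2/2})$. This is enough, because now $e^{-y_m/2-t^2/4}\le e^{-(\ln N)^2/4}$.
\end{proof}

For $z,z'\in\Gamma$ the midpoint rule gives
\[
2\delta\sum_{m\ge0}e^{-y_m(z+z')}=\frac1{z+z'}+O\big(\delta^2|z+z'|^2\big).
\]
With Lemma \ref{herm} this yields $|K-K_\infty|\le C\delta^2e^{-(t^2+t'^2)/4}$, where $z'=1+it'$. The only property of the wall that we need is $|R|\le1$. For $s\ge s_0$ and large $N$, it gives $|\omega_\infty|\le e^{-s}$ and $|\omega-\omega_\infty|\le2e^{-s}e^{-\lambda L_c}$. So the kernels $K\omega$ and $K_\infty\omega_\infty$ are bounded by $Ce^{-s}e^{-(t^2+t'^2)/4}$, and their difference is bounded by $\delta^2$ times this. Applying Hadamard's inequality to the two Fredholm series, we get
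\[
\big|\det(1+K\omega)-\det(1+K_\infty\omega_\infty)\big|\le\delta^2\sum_{k\ge1}\frac{k^{1+k/2}}{k!}\,(Ce^{-s})^k\le C(s_0)\,\delta^2e^{-s}.
\]
This proves Theorem \ref{central}. \qed

\section{Analysis of the limiting functions}

\subsection{Classification of the limits}

The function $A_R$ is entire, and $|A_R(y)|\le Ce^{-y}$ for real $y$, with $C$ absolute. Dominated convergence in the Fredholm series shows that $\cT_R(s)$ is jointly continuous in $s$ and $R$, for locally uniform convergence of $R$.

We next show that $\cT_R$ determines $R$. Let $\mathcal A_s$ be the operator in (\ref{defT}). It is unitarily equivalent to the kernel $A_R(x+y)$ on $(s/2,\infty)$, so $\partial_s\tr\mathcal A_s^k=-\frac k2\mathcal A_s^k(0,0)$. For large $s$ it follows that
\begin{equation}\label{logder}
-2\,\partial_s\ln\cT_R(s)=A_R(s)+\sum_{k\ge2}(-1)^{k-1}\mathcal A_s^k(0,0).
\end{equation}
Suppose that $\cT_R=\cT_{\tilde R}$, and let $\Delta=\sup_{y\ge s_1}e^y|A_R(y)-A_{\tilde R}(y)|$. For $s\ge s_1$, the $k$th terms of (\ref{logder}) for $R$ and $\tilde R$ differ by at most $k\Delta C^{k-1}e^{-ks}$. Hence $\Delta\le\Delta\sum_{k\ge2}k(Ce^{-s_1})^{k-1}$, which forces $\Delta=0$ when $s_1$ is large. By analyticity $A_R=A_{\tilde R}$. Fourier inversion gives $R=\tilde R$ on $\Gamma$, and hence everywhere.

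\begin{proof}[Proof of Corollary \ref{classif}]
By Montel's theorem, every subsequence of $R_N(\lambda\,\cdot)$ has a further subsequence which converges locally uniformly to some $R$. Along it, $P_N(L_c+s/2\lambda)\to\cT_R(s)$, by Theorem \ref{central} and continuity. Since $R\mapsto\cT_R$ is injective, the full sequence converges for all $s$ exactly when there is only one limit point $R$. By the maximum principle, $R\equiv\pm1$ if and only if $R(1)=\pm1$.
\end{proof}

\subsection{The occupation measure and the KdV equation}

\begin{proof}[Proof of Corollary \ref{kdv}]
Let $f\ge0$ be continuous, with compact support in $[a,\infty)$. Let $R$ be the reflection coefficient of the wall with $D=\infty$ and potential $f(a+x)$. Place at $L=L_c+a/\lambda$ the wall $V_N(x)=\lambda^2f(a+\lambda x)$. By scaling, its reflection coefficient satisfies $R_N(\lambda z)=R(z)$.

By the Feynman--Kac formula, the ratio in (\ref{defP}) is the expectation of $\exp(-\int f\,d\cL_N)$ for non-intersecting paths with endpoints $\epsilon_1,\dots,\epsilon_N$ and no wall. This functional of the paths is bounded and continuous, so we may let the endpoints tend to $0$. Theorem \ref{central} then gives
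\begin{equation}\label{laplace}
\mathbb E\exp\Big(-\int f\,d\cL_N\Big)=\cT_R(2a)+O(N^{-2/3}).
\end{equation}
If $f$ is replaced by $\varepsilon f$ and $\varepsilon\to0$, then $R\to0$ and $\cT_R\to1$. By the continuity theorem for Laplace transforms, $\int f\,d\cL_N$ converges in law for each such $f$. Hence $\cL_N$ converges in law to a random measure $\cL$ \cite[Ch.~4]{Kal}, whose Laplace functional is $\cT_R(2a)$.

For (\ref{FK}) we may translate $q_0$ so that its support lies in $(-\infty,0)$. Let $R$ be the reflection coefficient of $V(x)=\frac12q_0(-x)$. Since $q_0\ge0$, the operator $-\partial_x^2+q_0$ has no bound states, and its right reflection coefficient is $R(-ik)$. The inverse scattering solution of KdV, in Dyson's determinant form \cite{Dyson,Poppe}, is $q=-2\partial_x^2\ln\tau$, where
\[
\tau(x,t)=\det\big(1+F_t(2x+y+y')\big)_{L^2(0,\infty)},\qquad F_t(y)=\frac1{2\pi}\int_{\mathbb R}R(-ik)\,e^{8ik^3t+iky}\,dk .
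\]
Shift the contour into the upper half-plane and substitute $k=iz/\theta$. This gives $\tau(x,t)=\cT_{R(\cdot/\theta)}(2x/\theta)$. Now $R(\cdot/\theta)$ is the reflection coefficient of the potential $\theta^2V(\theta y)$. So $\tau(x,t)$ is the Laplace functional of $\cL$ at $f(y)=\frac12\theta^2q_0(x-\theta y)$, with $a=x/\theta$.
\end{proof}

\section{Non-intersecting Brownian motions on a circle with a defect}

Model B extends in the same way, provided that the defect is symmetric. Take $D<\infty$, identify the two ends of $[-L-D,L+D]$, and place the killing measure $V$ and its mirror image on the arcs $x\ge L$ and $x\le-L$. For $N$ walkers, let $P_N^\circ(L)$ be the limit (\ref{defP}), with $p$ the transition density on this circle and $p_0$ the Gaussian kernel on the line. For odd $N$ this is the normalized reunion probability. For even $N$ the determinant counts cyclic shifts of the walkers with signs. In both cases, for $D=0$ and $V=0$, it is the quantity $\tilde G_N(2L)$ of Ref.~\cite{SMCF}.

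The kernel $p$ is the sum of an even part and an odd part. The even part is reflecting at both $0$ and $L+D$, and the odd part is absorbing at both. The determinant of Taylor coefficients splits accordingly, and
\begin{equation}\label{circle}
P_N^\circ(L)=P^{+}_{\lceil N/2\rceil}(L)\;P^{-}_{\lfloor N/2\rfloor}(L).
\end{equation}
Here $P^+$ has $\eta=1$ and a reflecting far end, while $P^-$ has $\eta=-1$ and an absorbing far end. Theorems \ref{left}, \ref{central} and \ref{right} apply to each factor, under their respective hypotheses.

As an example, take a point trap of strength $\gamma_N$ opposite the origin, so that $D=0$ and $V=\frac12\gamma_N\delta_0$. Put $\lambda^\circ=(16N)^{1/6}$ and suppose that $\gamma_N/\lambda^\circ\to\gamma\in[0,\infty]$. The two factors in (\ref{circle}) have $n=N$ and $n=N-1$, in some order. Theorem \ref{central} gives
\[
P_N^\circ\Big(\sqrt N+\frac s{2\lambda^\circ}\Big)\to\cF_1(s)\,\cT_R(s),\qquad R(z)=\frac{z-\gamma}{z+\gamma},
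\]
with $R=-1$ if $\gamma=\infty$. This family joins the limit $\cF_2$ of model B, at $\gamma=0$, to $\cF_1^2$, at $\gamma=\infty$.

\section{Conclusion}

The three regimes in (\ref{source}) depend on the wall in different ways. In the right tail the wall enters through one value of its reflection coefficient. In the central regime it enters through the whole reflection coefficient on the scale $N^{1/6}$, and the limiting function determines the limit of that coefficient. In the left tail, for monotone macroscopic walls, it enters through the penetration depth, which fixes the order of the transition.

We have kept the boundary at the origin ideal, and we have not treated attractive walls. The left tail was obtained only on the logarithmic scale and only for the walls (\ref{macro}). We expect $\cL$ to be, up to scaling, the occupation measure of the parabolic Airy line ensemble, but we have not proved this.

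\appendix
\section{Details about the Coulomb gas estimate}

We prove the convergence in Theorem \ref{left}(a). Constants may depend on $h$, $d$ and $U$. Let $\ell=(h+d)\sqrt{2N}$, and let $W(x)=2V(x-L)$, extended by zero to $[0,L)$. This function is nondecreasing on $[0,\ell]$ and is $O(N)$. Put $\xi_j=k_j/\sqrt{8N}$.

\subsection{Levels and weights}

\begin{lemma}\label{spec}
For large $N$ the following hold.

(i) Uniformly in $\xi\ge0$, $\#\{j:\xi_j\le\xi\}=2N\int_0^\xi\sigma+O(\sqrt N)$.

(ii) For all $j$, $w_j\le C(1+k_j^2)$.

(iii) For each $B$ there is $C$ such that the levels with $k_j\ge1$ and $\xi_j\le B$ have $w_j\ge N^{-C}$, and these $\xi_j$ are at least $N^{-C}$ apart.
\end{lemma}

\begin{proof}
(i) Cut $[0,\ell]$ into $\lceil\sqrt N\rceil$ equal cells, of length $O(1)$. Use Dirichlet--Neumann bracketing, with $W$ replaced on each cell by its supremum or its infimum. This covers every condition at the far end. Each cell contributes an error $O(1)$ to the count. The upper and lower Riemann sums of the monotone function $\sqrt{(k^2-W)_+}$ differ by $O(\sqrt{\max W})=O(\sqrt N)$. So the number of $k_j\le k$ is $\pi^{-1}\int_0^\ell\sqrt{(k^2-W)_+}\,dx+O(\sqrt N)$. At $k=\sqrt{8N}\,\xi$ the main term is
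\begin{equation}\label{weyl}
\frac{4N}\pi\Big[h\xi+\int_0^d\sqrt{(\xi^2-U(x))_+}\,dx\Big]=2N\int_0^\xi\sigma .
\end{equation}

(ii) The explicit form of $\psi_j$ gives $\int_0^1\psi_j^2\ge c/(1+k_j^2)$ for some $c>0$.

(iii) For any $k\ge1$, let $\psi$ be a real solution of $\psi''=(W-k^2)\psi$ which obeys the condition at $\ell$. Normalize it by $\psi'^2+k^2\psi^2=1$ on $[0,L]$. Since $W$ is nondecreasing, $\psi'^2+(k^2-W)\psi^2$ is nonincreasing. On the interval where $W\le k^2$ we thus have $|\psi'|\le1$ and $|\psi|\le1+\ell$. On the remaining interval $\psi^2$ is convex, with $(\psi^2)'\le0$ at $\ell$, so it is nonincreasing. Hence $\|\psi\|^2\le\ell(1+\ell)^2$, which gives the lower bound on $w_j$.

The angle of the vector $(\psi(0),\psi'(0))$ is monotone in $k^2$. Its derivative has modulus $\|\psi\|^2/(\psi(0)^2+\psi'(0)^2)\le k^2\ell(1+\ell)^2$. The angle changes by $\pi$ between consecutive eigenvalues, and this gives the separation.
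\end{proof}

\subsection{The free energy}

We follow the usual argument for discrete Coulomb gases, as in Ref.~\cite{Joh}. Let
\[
E(\xi,\xi')=2\xi^2+2\xi'^2-\ln|\xi^2-\xi'^2|\ \ge\ \xi^2+\xi'^2 .
\]
For even $\rho$ one has $S[\rho]=\iint E\,\rho\rho$, and (\ref{gas}) becomes
\begin{equation}\label{gas2}
Z_N=(8N)^{N(N-1)}\sum_{j_1<\dots<j_N}\exp\Big[-\sum_{a\ne b}E(\xi_{j_a},\xi_{j_b})\Big]\prod_aw_{j_a}e^{-4\xi_{j_a}^2}.
\end{equation}
Let $S_*$ be the infimum of $S$ over admissible densities.

\medskip
\noindent\emph{Upper bound.} By parts (i) and (ii) of Lemma \ref{spec}, $\sum_jw_je^{-4\xi_j^2}\le N^C$. So the sum in (\ref{gas2}) is at most $\exp(-e_N+CN\ln N)$, where $e_N$ is the minimum of $\sum_{a\ne b}E$ over sets of $N$ levels. Take a subsequence along which $e_N/N^2$ has a finite limit. The symmetrized empirical measures of the minimizing sets have bounded second moments, so we may assume that they converge weakly. By (i), the limit has an admissible density $\rho$. Replace $E$ by the bounded continuous function $\min(E,K)$, let $N\to\infty$, and then let $K\to\infty$. This gives $\lim e_N/N^2\ge S[\rho]\ge S_*$.

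\medskip
\noindent\emph{Lower bound.} By (\ref{weyl}), $\int_\Delta\sigma\le C_B|\Delta|^{1/2}$ for intervals $\Delta\subset[-B,B]$. In particular, the restriction of $\sigma$ to a bounded set has a locally bounded logarithmic potential. Let $\rho$ be admissible with $S[\rho]<\infty$. We may assume that it is supported in some $[-B,B]$. Indeed, for large $B$ the density
\[
\rho\,{\bf 1}_{[-B,B]}+\varepsilon_B(\sigma-\rho)\,{\bf 1}_{[-\pi/h,\pi/h]}
\]
is admissible for a suitable $\varepsilon_B\to0$, and its action tends to $S[\rho]$ by dominated convergence.

Cut $[0,B]$ into $\lceil N^{1/4}\rceil$ equal intervals $\Delta$. By (i), we can choose in each of them $\lfloor2N\int_\Delta\rho-C\sqrt N\rfloor_+$ levels with $k_j\ge1$. Complete the selection to $N$ levels with $O(N^{3/4})$ levels from $(B,B+1]$. The symmetrized empirical measure of the selected set tends to $\rho$.

By (i), at most $CN(N\sqrt t+\sqrt N)$ selected pairs lie within distance $t$. By (iii), no pair is closer than $N^{-C}$. Since $|\xi^2-\xi'^2|\ge|\xi-\xi'|^2$ for $\xi,\xi'\ge0$, the pairs closer than $\varepsilon$ contribute at most
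\[
CN^2\sqrt\varepsilon\,\ln(1/\varepsilon)+CN^{3/2}\ln N
\]
to $\sum_{a\ne b}E$. Hence $N^{-2}\sum_{a\ne b}E\to S[\rho]$. By (iii), the product of the weights is at least $e^{-CN\ln N}$. Keeping this single term in (\ref{gas2}) and optimizing over $\rho$ gives the matching lower bound. We conclude that
\[
\ln Z_N=N^2\ln(8N)-N^2S_*+o(N^2).
\]

Finally, $Z_N^0$ is a Laguerre--Selberg integral. Up to a factor $e^{O(N)}$ it equals $2^{N^2}\prod_{j<N}j!\,\Gamma(j+1-\eta/2)$, so Stirling's formula gives $\ln Z_N^0=N^2\ln(2N)-\frac32N^2+o(N^2)$. Since $S[\rho_0]=\frac32+\ln4$, we obtain $-N^{-2}\ln P_N\to S_*-S[\rho_0]=\phi_U(h)$. \qed

\begin{thebibliography}{99}
\bibitem{deG} P.-G. de Gennes, J. Chem. Phys. {\bf 48}, 2257 (1968).
\bibitem{Fisher} M. E. Fisher, \emph{Walks, walls, wetting, and melting}, J. Stat. Phys. {\bf 34}, 667 (1984).
\bibitem{SMCF} G. Schehr, S. N. Majumdar, A. Comtet, P. J. Forrester, \emph{Reunion probability of $N$ vicious walkers: typical and large fluctuations for large $N$}, J. Stat. Phys. {\bf 150}, 491 (2013); arXiv:1210.4438.
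\bibitem{FMS} P. J. Forrester, S. N. Majumdar, G. Schehr, Nucl. Phys. B {\bf 844}, 500 (2011).
\bibitem{DK} M. R. Douglas, V. A. Kazakov, Phys. Lett. B {\bf 319}, 219 (1993).
\bibitem{TW} C. A. Tracy, H. Widom, Commun. Math. Phys. {\bf 159}, 151 (1994); {\bf 177}, 727 (1996).
\bibitem{FS} P. L. Ferrari, H. Spohn, \emph{A determinantal formula for the GOE Tracy--Widom distribution}, J. Phys. A {\bf 38}, L557 (2005).
\bibitem{Liechty} K. Liechty, \emph{Nonintersecting Brownian motions on the half-line and discrete Gaussian orthogonal polynomials}, J. Stat. Phys. {\bf 147}, 582 (2012); arXiv:1111.4239.
\bibitem{NR} G. B. Nguyen, D. Remenik, \emph{Extreme statistics of non-intersecting Brownian paths}, arXiv:1611.10294.
\bibitem{LM} T. L\'evy, M. Ma\"{\i}da, \emph{On the Douglas--Kazakov phase transition}, ESAIM Proc. Surveys {\bf 51}, 89 (2015).
\bibitem{LW} K. Liechty, D. Wang, \emph{Nonintersecting Brownian bridges between reflecting or absorbing walls}, arXiv:1608.08712.
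\bibitem{BGG} G. Borot, V. Gorin, A. Guionnet, \emph{Macroscopic asymptotics in discrete beta-ensembles and random tilings}, arXiv:2601.16377.
\bibitem{KIK} N. Kobayashi, M. Izumi, M. Katori, Phys. Rev. E {\bf 78}, 051102 (2008).
\bibitem{BL} J. Baik, Z. Liu, \emph{Discrete Toeplitz/Hankel determinants and the width of non-intersecting processes}, arXiv:1212.4467.
\bibitem{BCR} A. Borodin, I. Corwin, D. Remenik, \emph{Multiplicative functionals on ensembles of non-intersecting paths}, Ann. Inst. H. Poincar\'e Probab. Stat. {\bf 51}, 28 (2015).
\bibitem{QR} J. Quastel, D. Remenik, \emph{KP governs random growth off a 1-dimensional substrate}, Forum Math. Pi {\bf 10}, e10 (2022).
\bibitem{LNR} K. Liechty, G. B. Nguyen, D. Remenik, \emph{Airy process with wanderers, KPZ fluctuations, and a deformation of the Tracy--Widom GOE distribution}, Ann. Inst. H. Poincar\'e Probab. Stat. {\bf 58} (2022).
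\bibitem{CCR} M. Cafasso, T. Claeys, G. Ruzza, \emph{Airy kernel determinant solutions to the KdV equation and integro-differential Painlev\'e equations}, Commun. Math. Phys. {\bf 386}, 1107 (2021).
\bibitem{KL} A. Krajenbrink, P. Le Doussal, \emph{Linear statistics and pushed Coulomb gas at the edge of $\beta$-random matrices: four paths to large deviations}, EPL {\bf 125}, 20009 (2019).
\bibitem{LL} P. D. Lax, C. D. Levermore, Comm. Pure Appl. Math. {\bf 36}, 253 (1983).
\bibitem{KM} S. Karlin, J. McGregor, \emph{Coincidence probabilities}, Pacific J. Math. {\bf 9}, 1141 (1959).
\bibitem{GM} D. J. Gross, A. Matytsin, Nucl. Phys. B {\bf 429}, 50 (1994).
\bibitem{CNS} M. Crescimanno, S. G. Naculich, H. J. Schnitzer, \emph{Evaluation of the free energy of two-dimensional Yang--Mills theory}, arXiv:hep-th/9601104.
\bibitem{ST} E. B. Saff, V. Totik, \emph{Logarithmic Potentials with External Fields}, Springer (1997).
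\bibitem{Olver} F. W. J. Olver, \emph{Asymptotics and Special Functions}, Academic Press (1974).
\bibitem{Kal} O. Kallenberg, \emph{Random Measures, Theory and Applications}, Springer (2017).
\bibitem{Dyson} F. J. Dyson, \emph{Fredholm determinants and inverse scattering problems}, Commun. Math. Phys. {\bf 47}, 171 (1976).
\bibitem{Poppe} C. P\"oppe, \emph{The Fredholm determinant method for the KdV equations}, Physica D {\bf 13}, 137 (1984).
\bibitem{Joh} K. Johansson, \emph{Shape fluctuations and random matrices}, Commun. Math. Phys. {\bf 209}, 437 (2000).
\end{thebibliography}

\end{document}
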